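\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Does the error analysis of SLOPE need Gordon's inequality?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Weng and Maleki gave a finite-sample concentration inequality for the error of SLOPE around its state evolution prediction. We give a short, self-contained proof. The convex Gaussian min-max theorem, which compares optimal values, is replaced by a direct comparison of the laws of two minimizers. After a change of variables, this comparison reduces to the fact that a Poisson probability is at most one. The proof also yields the exponent $t^2$ that those authors conjectured in place of $t^4$, with a prefactor $\sqrt p$. One constant in the original statement needs a correction, and we show by a counterexample that the uncorrected statement is false.

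\medskip\noindent\emph{Keywords:} concentration inequality, Kac--Rice formula, LASSO, SLOPE, state evolution.
\end{abstract}

\section{Introduction}

Consider the linear model $y=Ax+z$, with design $A\in\R^{n\times p}$, noise $z\in\R^n$ and a $k$-sparse coefficient vector $x\in\R^p$. Given weights $\lambda_1\ge\dots\ge\lambda_p\ge0$ and a tuning parameter $\gamma>0$, the SLOPE estimator \cite{slope} is
\begin{equation}\label{slope}
\hat x\in\argmin_{b}\ \tfrac12\|y-Ab\|^2+\gamma\|b\|_\lambda,
\qquad \|b\|_\lambda=\sum_{i=1}^p\lambda_i|b|_{(i)},
\end{equation}
where $|b|_{(1)}\ge\dots\ge|b|_{(p)}$ are the ordered magnitudes of the entries of $b$. Equal weights give the LASSO. When $A$ is Gaussian and $k,n$ are proportional to $p$, two scalar equations predict the error $\|\hat x-x\|$. The main theorem of Wang, Weng and Maleki \cite[Theorem 1]{wwm} turns this prediction into a concentration inequality, with explicit dependence on $\gamma$ and on the noise level. Their comparison of SLOPE with bridge regression rests on it.

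Their proof starts from the convex Gaussian min-max theorem (CGMT). That theorem compares optimal values, so the location of the minimizer must be recovered afterwards. In \cite{wwm} this takes a three-variable saddle point problem, uniform concentration over a net, and curvature bounds obtained by differentiating the SLOPE proximal map. We compare the minimizers themselves, and these steps disappear. The contributions are as follows.
\begin{enumerate}
\item We show that the law of a Gaussian penalized least squares estimator is at most $4\sqrt n$ times the law of the minimizer of an auxiliary problem that contains no random matrix (Lemma~\ref{compare}).
\item We deduce a tail bound with exponent $t^2$ (Theorem~\ref{master}), and from it the three scenarios of the theorem of \cite{wwm} (Theorem~\ref{main}). The only probabilistic results we import are two textbook concentration inequalities.
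\item We correct one constant in the second scenario, and prove that a correction is necessary (Proposition~\ref{counter}). This part is not used in the proofs of the theorems.
\end{enumerate}

\paragraph{\emph{Related Works.}}
The CGMT comes from the work of Gordon \cite{gordon}, Stojnic \cite{stojnic}, and Thrampoulidis, Oymak and Hassibi \cite{toh}. Our auxiliary function is a variant of theirs. The asymptotic error of SLOPE was found in \cite{hulu,bkrs}. The most direct earlier finite-sample arguments that we know are those of Miolane and Montanari \cite{mm}, Celentano \cite{cel}, and Celentano, Montanari and Wei \cite{cmw}. We borrow their idea of testing the auxiliary problem at the estimator of a Gaussian sequence model. Those proofs need both directions of the CGMT, concentration of optimal values, and growth of the auxiliary objective near its minimum. Passing from values to minimizers squares the tolerance, which is the source of the exponent $t^4$ in \cite{wwm,cmw}. Our proof uses neither Gordon's inequality nor a minimax theorem, and it never computes an optimal value.

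The density formula that we start from is an elementary case of the Kac--Rice formula. Its version with a random linear perturbation is familiar from differential privacy \cite{cms}. The Kac--Rice formula was applied to smooth empirical risks in \cite{mbb,ams}, where random matrix theory gives the exponential order of the expected determinant. Here that determinant is compared term by term with the one of the auxiliary problem, a comparison that we have not found elsewhere. Two smaller steps are also borrowed. The variational proof that state evolution has a solution follows \cite{mrsy,cmw}, and the low-noise formula \eqref{Mformula} is due to Oymak and Hassibi \cite{oh}. Both are proved below.

\paragraph{\emph{Notations.}}
We write $\|\cdot\|$ for the Euclidean norm, $\vee$ and $\wedge$ for maximum and minimum, and $r_+=r\vee0$. Throughout, $h\sim\N(0,I_p)$ and $Z\sim\N(0,1)$. The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the $\kappa_i$ below.

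\medskip
Section~\ref{results} states the results, Section~\ref{discussion} comments on the method, and Section~\ref{proofs} contains the proofs.

\section{Main Results}\label{results}

We keep the assumptions of \cite{wwm}, in which $\kappa_1,\dots,\kappa_7$ are positive constants.

\begin{assumption}
With $\delta=n/p$ and $\epsilon=k/p$, where $k$ counts the nonzero entries of $x$, we have $\kappa_1\le\delta<\kappa_2$ and $\kappa_3\le\epsilon<\delta$. In particular $n\ge2$.
\end{assumption}
\begin{assumption}
The entries of $A$ are i.i.d.\ $\N(0,1/n)$.
\end{assumption}
\begin{assumption}
The entries of $z$ are i.i.d.\ and independent of $A$, with mean zero, variance $\sigma_z^2>0$ and sub-Gaussian norm at most $\kappa_4\sigma_z$.
\end{assumption}
\begin{assumption}
$\kappa_5\le\|x\|/\sqrt p\le\kappa_6$.
\end{assumption}
\begin{assumption}
$\lambda_1\le1$ and $\|\lambda\|^2/p\ge\kappa_7$.
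\end{assumption}

\subsection{The concentration inequality}

Let $\eta(u;\vartheta)=\argmin_b\frac12\|u-b\|^2+\vartheta\|b\|_\lambda$. The state evolution equations for $\sigma^*,\chi^*>0$ are
\begin{align}
(\sigma^*)^2&=\sigma_z^2+(\alpha^*)^2/\delta,
&\text{where }\ (\alpha^*)^2&=\tfrac1p\E\|\eta(x+\sigma^*h;\sigma^*\chi^*)-x\|^2,\label{se1}\\
\gamma&=\sigma^*\chi^*\zeta,
&\text{where }\ \zeta&=1-\tfrac1{n\sigma^*}\E\ip{\eta(x+\sigma^*h;\sigma^*\chi^*)}{h}.\label{se2}
\end{align}
Given a solution, put
\[
R(v)=\tfrac1p\E\|\eta(x+\sqrt v\,h;\sqrt v\,\chi^*)-x\|^2,\qquad
M=\lim_{v\to0}\frac{R(v)}v,\qquad
\mathcal P(t)=\PP\Big(\Big|\frac{\|\hat x-x\|}{\sqrt p}-\alpha^*\Big|>t\Big).
\]
We say that $x$ has no ties if its nonzero entries have distinct magnitudes.

\begin{theorem}\label{main}
Equations \eqref{se1}--\eqref{se2} have a solution. There are positive constants $C_1,\dots,C_5$, depending only on the $\kappa_i$, such that for every solution
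\[
\mathcal P(t)\le C_1\exp\big(-C_2\,p\min\{t^4A_1,\ t^2A_2\}\big),\qquad 0\le t\le\alpha^*A_3,
\]
in each of the following scenarios. In the first two,
\[
A_1=\frac1{Q^6\sigma_z^2+Q^8\sigma_z^4+Q^8\sigma_z^4D^2(1+D)^2\log p},\quad
A_2=\frac1{\sigma_z^2Q^4},\quad
A_3=1\wedge\sqrt{\frac{C_3\gamma^2\sigma_z^{-2}}{D^2(1+C_4e^{C_5D^2})}}.
\]
\begin{enumerate}[(i)]
\item $M<\delta$ and $x$ has no ties. Here $Q^2=\delta/(\delta-M)$ and $D^2=(\delta-\epsilon)/\epsilon$.
\item $M>\delta$ and $x$ has no ties. Let $\sigma_0>0$ solve $R(\sigma_0^2)=\delta\sigma_0^2$, and put $b_0=R'(\sigma_0^2)$ and $\bar D_M^2=\sigma_0^2/\sigma_z^2+\delta/(\delta-b_0)$. Here $Q=\bar D_M\vee(\sigma^*/\sigma_z)$ and $D^2=(M-\epsilon)/\epsilon$.
\item $\frac{\gamma}{\sigma_z}>\frac{p}{\|\lambda\|^2}\sqrt{0\vee\log\frac{16\delta+8}{\delta^2}}$ and $\sigma_z>\frac{\sqrt{2(\delta+1)}\,\|x\|}{\delta\sqrt p}$. Here
\[
A_1=\frac1{\sigma_z^2+\sigma_z^4+(\sigma_z^2\gamma^2+\gamma^4)\log p},\quad
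A_2=\frac1{\sigma_z^2},\quad
A_3=1\wedge\sqrt{\frac{C_3}{1+C_4e^{C_5\gamma/\sigma_z}}}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
This is Theorem 1 of \cite{wwm}, except that scenario (ii) is stated there with $Q=\bar D_M$. The proof in \cite{wwm} takes for granted that the tangent to $R$ at $\sigma_0^2$ lies above the graph of $R$. When it does, as for the LASSO, whose risk is concave \cite{dmm}, we get
\[
\delta\big((\sigma^*)^2-\sigma_z^2\big)=R\big((\sigma^*)^2\big)\le\delta\sigma_0^2+b_0\big((\sigma^*)^2-\sigma_0^2\big).
\]
This says that $\sigma^*/\sigma_z\le\bar D_M$, and then the two statements are identical. For general weights the tangent property can fail, and so can the uncorrected statement.
\end{remark}

\begin{proposition}\label{counter}
For suitable $\kappa_1,\dots,\kappa_7$, no choice of $C_1,\dots,C_5$ makes scenario (ii) true with $Q=\bar D_M$.
\end{proposition}

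\subsection{A master theorem}

All three scenarios follow from one bound, which needs no condition on ties.

\begin{theorem}\label{master}
For every solution of \eqref{se1}--\eqref{se2} and every $0\le t\le\alpha^*\big(1\wedge\sqrt\zeta\,\sigma^*/\sigma_z\big)$,
\[
\mathcal P(t)\le C\sqrt p\,\exp\Big(-c\,p\,\frac{t^2\sigma_z^2}{(\sigma^*)^4}\cdot\frac{\zeta^2}{\zeta+(\chi^*)^2}\Big).
\]
The same holds if $\|\cdot\|_\lambda$ is replaced by any norm bounded by $2\sqrt p\,\|\cdot\|$.
\end{theorem}

\begin{remark}
When $\sigma_z,\sigma^*,\chi^*,\zeta$ and $\alpha^*$ are of order one, this bounds the deviations by $O(\sqrt{\log p/p})$. The corresponding bound in \cite{wwm} is $O((\log p/p)^{1/4})$.
\end{remark}

\section{Discussions}\label{discussion}

The sorted structure of the penalty enters only in the elementary bounds on $\sigma^*,\chi^*$ and $\zeta$ that separate the scenarios. Two features of the method deserve comment.
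\begin{enumerate}[(1)]
\item Lemma~\ref{compare} applies to every open set, and so to statistics other than the norm. The price is a factor of order $\sqrt n$, much as in the Poisson approximation for balls in bins \cite[Section 5.4]{mu}. The gain from $t^4$ to $t^2$ absorbs this factor in Theorem~\ref{main}.
\item The comparison uses both the squared loss and the rotational invariance of the design. We do not know an equally short version for other losses.
\end{enumerate}

\section{Proof}\label{proofs}

The standard facts (F1)--(F3) used below are stated in Section~\ref{facts}.

\subsection{Sketch of the proof}

After a rotation, the noise affects only one observation. We count that observation as part of the penalty, which leaves the loss $\frac12\|Bw\|^2$ with $B$ Gaussian. Lemma~\ref{compare} replaces this loss by $\frac12(\|w\|-\ip gw)_+^2$, with $g$ a Gaussian vector. State evolution says that the error $W$ of the sequence model nearly satisfies the first-order conditions of the new problem (Lemma~\ref{event}). One subgradient inequality then forces every minimizer to have nearly the norm of $W$ (Lemma~\ref{stable}).

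\subsection{Comparison of the two minimizers}

\begin{lemma}\label{compare}
Let $n\ge2$, and let $B\in\R^{(n-1)\times p}$ and $g\in\R^p$ have i.i.d.\ $\N(0,1/n)$ entries. Let $\psi:\R^p\to\R$ be convex and tend to infinity at infinity. Set
\[
F(w)=\tfrac12\|Bw\|^2+\psi(w),\qquad L(w)=\tfrac12\big(\|w\|-\ip gw\big)_+^2+\psi(w).
\]
If $F$ almost surely has a unique minimizer $\hat w$, then for every open set $S\subset\R^p$,
\[
\PP(\hat w\in S)\le4\sqrt n\ \PP\big(L\text{ has a minimizer in }\overline S\big).
\]
\end{lemma}

\begin{proof}
\emph{Densities.} Suppose first that $\psi$ is smooth and strongly convex. Let $\xi$ be an independent Gaussian vector with density $\varphi$, and let $w_F$ and $w_L$ minimize $F-\ip\xi\cdot$ and $L-\ip\xi\cdot$. The map $\nabla F$ is a diffeomorphism of $\R^p$. The map $\nabla L$ is smooth and injective on the open set $\Omega=\{w:\|w\|>\ip gw\}$. Substituting $\xi=\nabla F(w)$ and $\xi=\nabla L(w)$ gives
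\begin{equation}\label{dens}
\begin{aligned}
\PP(w_F\in S)&=\int_S\E\big[\varphi(\nabla F(w))\det\nabla^2F(w)\big]\,dw,\\
\PP(w_L\in S)&\ge\int_S\E\big[\varphi(\nabla L(w))\det\nabla^2L(w)\,\mathbf 1_{w\in\Omega}\big]\,dw.
\end{aligned}
\end{equation}
We compare the integrands at a fixed $w\ne0$. Put $u=w/\|w\|$ and $P=I-uu^\top$.

\emph{Common variables.} The vector $Bu$ is independent of $BP$. Rotate $\R^{n-1}$ so that $Bu$ points along the first axis. The first row of $B$ becomes $v=ru+v_\perp$, and the other rows form a matrix $XP$. Here $r=\|Bu\|$, $v_\perp\sim\N(0,P/n)$, and $X$ is an $(n-2)\times p$ matrix with i.i.d.\ $\N(0,1/n)$ entries. These three are independent. With $H=vv^\top+\nabla^2\psi(w)\succ0$,
\[
\nabla F(w)=\ip vw v+\nabla\psi(w),\qquad \nabla^2F(w)=H+PX^\top XP.
\]
For $L$, put instead $v=u-g=ru+v_\perp$. Again $v_\perp\sim\N(0,P/n)$ is independent of $r$, but now $r\sim\N(1,1/n)$. We have $w\in\Omega$ exactly when $r>0$, and then
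\[
\nabla L(w)=\ip vw v+\nabla\psi(w),\qquad \nabla^2L(w)=H+rP.
\]
The two gradients are the same function of $(r,v_\perp)$. Let $q_F$ and $q_L$ be the two densities of $r$. It is enough to show that, for every $H\succ0$ and $r>0$,
\begin{equation}\label{key}
q_F(r)\,\E\det(H+PX^\top XP)\le4\sqrt n\ q_L(r)\det(H+rP).
\end{equation}

\emph{Determinants.} Let $e_i\ge0$ be the $i$th elementary symmetric polynomial in the eigenvalues of $H^{-1/2}PH^{-1/2}$. In an eigenbasis of this matrix, $Y=XPH^{-1/2}$ has independent centered entries. By the Cauchy--Binet formula, $\det(I+Y^\top Y)$ is the sum of the squares of all minors of $Y$. The mean square of an $i\times i$ minor is $i!$ times the product of its column variances. Hence
\[
\frac{\E\det(H+PX^\top XP)}{\det H}=\sum_{i=0}^{n-2}e_i\,\frac{(n-2)!}{(n-2-i)!\,n^i},
\qquad
\frac{\det(H+rP)}{\det H}=\sum_{i\ge0}e_i\,r^i.
\]
The densities are $q_F(r)=\frac{2(n/2)^{(n-1)/2}}{\Gamma((n-1)/2)}r^{n-2}e^{-nr^2/2}$ and $q_L(r)=\sqrt{\frac n{2\pi}}\,e^{-n(r-1)^2/2}$. The duplication formula and Stirling's bound give
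\[
\frac{q_F(r)}{q_L(r)}=K\,\frac{(nr)^{n-2}e^{-nr}}{(n-2)!},\qquad
K=2\,\Gamma\Big(\frac n2+1\Big)\Big(\frac{2e}n\Big)^{n/2}\le2\sqrt{\pi n}\,e^{1/(6n)}\le4\sqrt n.
\]
Therefore, for $0\le i\le n-2$,
\[
q_F(r)\,\frac{(n-2)!}{(n-2-i)!\,n^i}=K\,q_L(r)\,r^i\cdot\frac{(nr)^{n-2-i}e^{-nr}}{(n-2-i)!}.
\]
The last factor is a Poisson probability, so it is at most one. This proves \eqref{key}, and \eqref{dens} gives $\PP(w_F\in S)\le4\sqrt n\,\PP(w_L\in S)$.

\emph{General $\psi$.} Mollify $\psi$ at scale $1/j$, add $\|w\|^2/j$, replace $\xi$ by $\xi/j$, and let $j\to\infty$. By (F2), almost surely $w_F\to\hat w$, while $w_L$ stays bounded and its limit points minimize $L$. Fatou's lemma on the left and its reverse form on the right finish the proof.
\end{proof}

\subsection{Solution analysis of the auxiliary problem}

Fix a solution of \eqref{se1}--\eqref{se2}. Write $\sigma=\sigma^*$, $\chi=\chi^*$ and $\alpha=\alpha^*/\sqrt\delta$, so that $\sigma^2=\alpha^2+\sigma_z^2$. We have $\zeta>0$ because $\gamma>0$. Applying (F1) to the points $x+\sigma h$ and $x$ gives $1-1/\delta\le\zeta\le1$.

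Let $g,a\sim\N(0,I_p/n)$ be independent, and let $s=\|z\|/\sqrt n$. The auxiliary function that we need is
\begin{equation}\label{L}
L(w)=\tfrac12\rho(w)_+^2+\tfrac12\theta(w)^2+f(w),
\end{equation}
where
\[
\rho(w)=\|w\|-\ip gw,\qquad \theta(w)=s-\ip aw,\qquad f(w)=\tfrac\gamma n\|x+\sqrt n\,w\|_\lambda.
\]
The vector $h=\sqrt n(\alpha g+\sigma_za)/\sigma$ is standard Gaussian. Define
\[
W=\frac{\eta(x+\sigma h;\sigma\chi)-x}{\sqrt n},\qquad \Pi=\alpha g+\sigma_za-W.
\]
By (F1) and $\gamma=\sigma\chi\zeta$,
\begin{equation}\label{Pi}
\zeta\Pi\in\partial f(W),\qquad \|\Pi\|\lesssim\sigma\chi.
\end{equation}

\begin{lemma}\label{event}
Let $0<\tau\le\sigma$. With probability at least $1-Ce^{-cn\tau^2/\sigma^2}$,
\begin{equation}\label{good}
\|g\|\vee\|a\|\le C,\qquad
\big|\|W\|-\alpha\big|\vee|s-\sigma_z|\vee|\rho(W)-\zeta\alpha|\vee|\theta(W)-\zeta\sigma_z|\le\tau.
\end{equation}
\end{lemma}

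\begin{proof}
Since $\E[g\mid h]=\alpha h/(\sigma\sqrt n)$ and $\E[a\mid h]=\sigma_zh/(\sigma\sqrt n)$, state evolution gives
\[
\E\|W\|^2=\alpha^2,\qquad \E\ip gW=(1-\zeta)\alpha,\qquad \E\ip aW=(1-\zeta)\sigma_z.
\]
The five vectors $W$, $W\pm\sigma g$, $W\pm\sigma a$ are $2\sigma$-Lipschitz functions of $(g,a)$, and their norms have root mean square $O(\sigma)$. By (F3), with the stated probability each norm is within $\tau$ of its root mean square, and $|s-\sigma_z|\le\tau$. Then $\|g\|\vee\|a\|=O(1)$. The identity $4\sigma\ip gW=\|W+\sigma g\|^2-\|W-\sigma g\|^2$ shows that $\ip gW$ is within $O(\tau)$ of its mean, and the same holds for $\ip aW$. Replacing $\tau$ by a small multiple of itself gives \eqref{good}.
\end{proof}

\begin{lemma}\label{stable}
Put $\nu_1=\sigma_z/\sigma$ and $\nu_2=\zeta/(\sqrt\zeta+\chi)$. There is a constant $c_0\in(0,\frac14]$ with the following property. If $0<t\le\alpha(1\wedge\sqrt\zeta/\nu_1)$ and \eqref{good} holds with $\tau=c_0^2t\nu_1\nu_2$, then every minimizer $w$ of $L$ satisfies $|\|w\|-\alpha|<t$.
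\end{lemma}

\begin{proof}
Put $d=c_0t(\nu_1\vee\nu_2)$. Since $\nu_1\le1$ and $\nu_2\le\sqrt\zeta\le1$,
\[
\tau\le t/16,\qquad \tau\le\sqrt\zeta\,d,\qquad \tau t\le d^2,\qquad d\le\sqrt\zeta\,\alpha/4.
\]
Suppose that some minimizer violates the conclusion. By convexity, the segment joining it to $W$ contains a point $w$ with $|\|w\|-\alpha|=t$ and $L(w)\le L(W)$. Let $G=\|W\|\|w\|-\ip Ww\ge0$. By \eqref{Pi} we have $f(w)-f(W)\ge\zeta\ip\Pi{w-W}$, and by the definitions
\[
\ip\Pi{w-W}=G+(\alpha-\|W\|)(\|w\|-\|W\|)-\alpha\big(\rho(w)-\rho(W)\big)-\sigma_z\big(\theta(w)-\theta(W)\big).
\]
Insert these in $L(w)\le L(W)$ and complete the squares, using $(r_+-m)^2\le r_+^2-2mr+m^2\le(r-m)^2$ for $m=\zeta\alpha$. This gives
\[
\big(\rho(w)_+-\zeta\alpha\big)^2+\big(\theta(w)-\zeta\sigma_z\big)^2+2\zeta G\le2\tau^2+2\zeta\tau(t+\tau)\le6\zeta d^2.
\]
The right side is less than $\zeta^2\alpha^2$, so $\rho(w)>0$. Thus $G\le3d^2$, and at both $w$ and $W$ the pair $(\rho,\theta)$ equals $(\zeta\alpha,\zeta\sigma_z)+O(\sqrt\zeta\,d)$.

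Write $w=(1+\ell)W+u$ with $1+\ell=\|w\|/\|W\|\le3$. Then
\[
|\ell|\ge\frac t{2\alpha},\qquad \|u\|^2=2(1+\ell)G\lesssim d^2,\qquad |\ip Wu|=G\le\sigma\sqrt\zeta\,d.
\]
The definitions of $\rho$ and $\theta$ give
\begin{align*}
\ip gu&=(1+\ell)\rho(W)-\rho(w)=\ell\zeta\alpha+O(\sqrt\zeta\,d),\\
\ip au&=(1+\ell)\theta(W)-\theta(w)-\ell s=\ell(\zeta-1)\sigma_z+O(\sqrt\zeta\,d).
\end{align*}
Combining these with coefficients $(\sigma_z,-\alpha)$ and $(\alpha,\sigma_z)$, we obtain
\[
\ell\alpha\sigma_z=\ip{\sigma_zg-\alpha a}u+O(\sigma\sqrt\zeta\,d),\qquad
\ell\sigma^2(\zeta-\nu_1^2)=\ip{W+\Pi}u+O(\sigma\sqrt\zeta\,d).
\]
The first identity yields $t\nu_1\lesssim d$. The second, with \eqref{Pi} and $\alpha\le\sigma$, yields $t|\zeta-\nu_1^2|\lesssim(\sqrt\zeta+\chi)d$. If $\nu_1^2\le\zeta/2$, this gives $t\nu_2\lesssim d$. Otherwise $\nu_2\le\sqrt2\,\nu_1$. In both cases $t(\nu_1\vee\nu_2)\le Cd$ with $C$ independent of $c_0$, which is impossible if $c_0<1/C$.
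\end{proof}

\subsection{Proof of Theorem \ref{master}}

The vector $\hat w=(\hat x-x)/\sqrt n$ minimizes $\frac12\|Aw-z/\sqrt n\|^2+f(w)$. We first check that it is almost surely unique. For fixed $z$, all minimizers lie in a compact set that does not depend on $A$. The minimum is therefore locally Lipschitz in $A$, and hence differentiable almost everywhere. At a point of differentiability its gradient equals $(Aw-z/\sqrt n)w^\top$ for every minimizer $w$. The residual $Aw-z/\sqrt n$ is common to all minimizers, by strict convexity of the square. If it vanishes, then $\hat x$ minimizes the penalty, so $\hat x=0$ and $y=0$, an event of probability zero. Otherwise the gradient determines $w$.

Condition on $z$ and rotate $\R^n$ so that $z$ points along the first axis. This preserves the law of $A$. If $a$ is the first row of the rotated design and $B$ holds the other rows, the objective becomes $\frac12\|Bw\|^2+\frac12\theta(w)^2+f(w)$. Apply Lemma~\ref{compare} conditionally on $(z,a)$, with
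\[
\psi=\tfrac12\theta^2+f,\qquad S=\big\{w:|\|w\|-\alpha|>t/\sqrt\delta\big\}.
\]
The auxiliary function is \eqref{L}. Lemmas~\ref{event} and \ref{stable}, with $t/\sqrt\delta$ in place of $t$, give
\[
\mathcal P(t)\le4\sqrt n\cdot C\exp\big(-c\,p\,t^2\nu_1^2\nu_2^2/\sigma^2\big),
\]
which is the claimed bound. The argument used only that the penalty is a norm and, in \eqref{Pi}, that this norm is $O(\sqrt p)\|\cdot\|$. \qed

\subsection{Proof of Theorem \ref{main}}

\paragraph{Existence of a solution.}
Put $\bar h=h/\sqrt n$. On the Hilbert space of square-integrable functions $V=V(h)\in\R^p$, consider
\[
J(V)=\tfrac12\beta(V)^2+\E f(V),\qquad
\beta(V)=\big(\sigma(V)-\E\ip{\bar h}V\big)_+,\qquad
\sigma(V)=\sqrt{\sigma_z^2+\E\|V\|^2}.
\]
This function is convex and continuous. On a sublevel set, $\beta(V)$ and $\E\|V\|$ are bounded. Choose $K$ with $\E\big[\|\bar h\|^2\mathbf 1_{\|\bar h\|>K}\big]\le\frac14$. Then $\E\ip{\bar h}V\le K\E\|V\|+\frac12\sigma(V)$, so $\sigma(V)$ is bounded there too. Hence $J$ has a minimizer $V$. Write $\sigma,\beta$ for the values at $V$.

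The first term of $J$ has gradient $(\beta/\sigma)(V-\sigma\bar h)$ at $V$. Therefore $V$ also minimizes $U\mapsto\E\big[\frac\beta{2\sigma}\|U-\sigma\bar h\|^2+f(U)\big]$, whose smooth part has the same gradient there. If $\beta=0$, then $V=-x/\sqrt n$ is constant, which gives $\beta=\sigma>0$. So $\beta>0$, and pointwise minimization gives $\sqrt n\,V=\eta(x+\sigma h;\sigma\chi)-x$ with $\chi=\gamma/\beta$. The definitions of $\sigma$ and $\beta$ are now \eqref{se1} and \eqref{se2}.

\paragraph{Removing the prefactor.}
Let $(\sigma,\chi)$ be any solution. We claim that
\begin{equation}\label{quartic}
\mathcal P(t)\le Ce^{-cX},\qquad X=\frac{p\,t^4\sigma_z^4}{\sigma^8(1+\chi^2\log p)},\qquad
\text{for }0\le t\le\alpha^*\Big(1\wedge\frac{\zeta\sigma}{\sigma_z}\Big).
\end{equation}
In this range $\Delta=t^2\sigma_z^2/\sigma^4\le\delta\zeta^2$. So $X\lesssim p$, and the exponent in Theorem~\ref{master} satisfies
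\[
E:=\frac{p\Delta\zeta^2}{\zeta+\chi^2}\gtrsim\min\Big\{p\Delta^{3/2},\ \frac{p\Delta^2}{\chi^2}\Big\}\ge\min\big\{p^{1/4}X^{3/4},\ X\log p\big\}.
\]
By enlarging $C$ we may assume that $X$ exceeds a large constant, and so that $p\ge3$. Then $E\gtrsim X^{3/4}\log p$, which absorbs the factor $\sqrt p$, and $E\gtrsim X$. This proves \eqref{quartic}. It remains to check in each scenario that
\begin{equation}\label{check}
X\gtrsim p\,t^4A_1\qquad\text{and}\qquad A_3\le\zeta\sigma/\sigma_z
\end{equation}
when $C_3$ is small enough. We may take $C_4=C_5=1$.

\paragraph{Scenarios (i) and (ii).}
Let $\mathcal S$ be the subdifferential of $\chi\|\cdot\|_\lambda$ at $x$. For $\mu>0$ write $\eta(\mu x+h;\chi)-\mu x=h-\pi_\mu$. Every $v\in\mathcal S$ has $\eta(\mu x+v;\chi)=\mu x$, so (F1) gives $\|h-\pi_\mu\|\le\dist(h,\mathcal S)$. Also $\pi_\mu$ is a subgradient of $\chi\|\cdot\|_\lambda$ at $x+(h-\pi_\mu)/\mu$, so its limit points as $\mu\to\infty$ lie in $\mathcal S$. Dominated convergence and \eqref{se1} give
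\begin{equation}\label{Mformula}
M=\tfrac1p\E\dist(h,\mathcal S)^2\ge R(\sigma^2)/\sigma^2=\delta(1-\sigma_z^2/\sigma^2).
\end{equation}
In scenario (i) this says that $\sigma\le Q\sigma_z$. In scenario (ii) the same bound holds by the definition of $Q$.

Since $x$ has no ties, all vectors in $\mathcal S$ have the same entries $\pm\chi\lambda_1,\dots,\pm\chi\lambda_k$ on the support of $x$. Hence
\[
M\ge\frac1p\sum_{i\le k}(1+\chi^2\lambda_i^2)\ge\epsilon(1+\kappa_7\chi^2),
\]
and $\kappa_7\chi^2\le D^2$ in both scenarios. The bounds on $\sigma$ and $\chi$ give $X\ge\kappa_7\,p\,t^4A_1$. If $C_3\le\kappa_7$, then $A_3\le\gamma/(\sigma_z\chi)=\zeta\sigma/\sigma_z$. This proves \eqref{check}.

\paragraph{Scenario (iii).}
Write $\eta=\eta(x+\sigma h;\sigma\chi)$. By (F1), $\ip{\eta-x-\sigma h}\eta\le0$ and $\E\ip\eta x\ge\E\ip{\eta(\sigma h;\sigma\chi)}x=0$. So \eqref{se1}, \eqref{se2} and the lower bound on $\sigma_z$ give
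\begin{equation}\label{zs}
\zeta\sigma^2=\sigma_z^2+\tfrac1n\E\ip{\eta-x-\sigma h}{\eta-x}\le\sigma_z^2+\|x\|^2/n\le2\sigma_z^2.
\end{equation}
We claim that $\zeta\gtrsim1$. If $\delta\ge2$, then $\zeta\ge1-1/\delta\ge\frac12$. If $\delta<2$, the condition on $\gamma$ implies $\gamma\ge\sigma_z$. Then $\gamma=\sigma\chi\zeta$ and \eqref{zs} give $\zeta\ge1/(2\chi^2)$, which settles the case of bounded $\chi$. For large $\chi$, the Cauchy--Schwarz inequality and (F1) give
\[
1-\zeta\le\frac{\|x\|/\sigma+\sqrt{\E\|\eta(h;\chi)\|^2}}{\delta\sqrt p}
\le\frac1{\sqrt2}+\frac{\sqrt{\E(|Z|-\kappa_7\chi)_+^2}}{\kappa_1},
\]
which is at most $\frac34$ once $\chi$ exceeds a constant. The claim follows. Now \eqref{zs} gives $\sigma\asymp\sigma_z$, and so $\chi\asymp\gamma/\sigma_z$. Thus $X\gtrsim p\,t^4/(\sigma_z^4+\sigma_z^2\gamma^2\log p)\ge p\,t^4A_1$, and $A_3\le\sqrt{C_3}\le\zeta$ for small $C_3$. This proves \eqref{check} and completes the proof of Theorem~\ref{main}. \qed

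\subsection{Proof of Proposition \ref{counter}}

We build an example close to the phase transition in which $R(v)/v$ drops sharply near $\sigma_0^2$. The drop makes $\bar D_M$ too small.

\paragraph{The models.}
Let the noise be Gaussian, let $p=2N\to\infty$, and put $j=\lfloor p^{0.9}\rfloor$. Define $T\asymp\sqrt{\log p}$ by $N\PP(|Z|>T)=j$, and put $\omega=jT/p$ and $\sigma_1=T^{-1.1}$. Take $\lambda_i=1$ for $i\le N+j$ and $\lambda_i=\frac12$ otherwise. The first $N$ entries of $x$ are distinct points of $[1,2]$. The next $2j$ entries, called small, are distinct points of $[\sigma_1,(1+1/p)\sigma_1]$. The rest are zero.

Let $u$ be the normalized indicator of the first $N$ coordinates, and let $S_\ell=I+(\ell-1)uu^\top$. For $\ell$ near one, model $\ell$ has penalty $\|S_\ell\,\cdot\|_\lambda$ and signal $S_\ell^{-1}x$. Model 1 is SLOPE. With $\sigma=\sigma_1/\mu$, write the state evolution equations of model $\ell$ as
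\begin{equation}\label{sel}
m_\ell(\mu,\chi)=\delta\big(1-\sigma_z^2/\sigma^2\big),\qquad d_\ell(\mu,\chi)=\delta\big(1-\gamma/(\sigma\chi)\big).
\end{equation}
Here $m_\ell=\frac1p\E\|V\|^2$ and $d_\ell=\frac1p\E\ip Vh$, where $\sigma V$ is the error of the proximal estimator. The estimates below are uniform over $\mu\ge1$ and over $\chi$ in compact subsets of $(0,\infty)$.

\paragraph{The risk.}
We may restrict attention to $\|h\|_\infty\le10\sqrt{\log p}$, since the complement contributes $o(1/p)$. Within sup-distance $o(1)$ of the signal, the penalty splits over the two halves of the coordinates. On the first half it is $\ell$ times their sum. On the second it is half the $\ell_1$ norm plus half the sum of the $j$ largest magnitudes. With $y_i=x_i/\sigma+h_i$, the optimality conditions give
\[
V_i=h_i-\ell\chi\quad(i\le N),\qquad V_i=h_i-\sign(y_i)\big(|y_i|\wedge\tfrac\chi2+\pi_i\big)\quad(i>N).
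\]
Here $\pi_i=(|y_i|-\vartheta)_+\wedge\frac\chi2$, and $\vartheta\ge\chi/2$ is the least threshold for which $\sum_i\pi_i\le j\chi/2$. If more than $j$ of the $|y_i|$ exceed a level $t$, then $\vartheta\ge t-\chi/2$. In particular, with probability $1-o(1)$ we have $\vartheta\ge T-O(1)$ and $\sum_i\pi_i=j\chi/2$. Also $N\E(|Z|-T)_+=O(j)$. So the sum $Y$ of the $\pi_i$ over the zero entries of $x$ satisfies $\E\sum_{x_i=0}|h_i|\pi_i=T\,\E Y+o(jT)$. The small entries contribute only $O(j/p)=o(\omega)$ to $m_\ell$ and $d_\ell$. Expanding the squares, we get
\[
m_\ell=\mathsf M(\chi)+\tfrac12(\ell^2-1)\chi^2-\tfrac{2T}p\,\E Y+o(\omega),\qquad d_\ell=\mathsf D(\chi)+O(\omega),
\]
where
\[
\mathsf M(\chi)=\tfrac12(1+\chi^2)+\tfrac12\E\big(|Z|-\tfrac\chi2\big)_+^2,\qquad
\mathsf D(\chi)=\tfrac12+\tfrac12\PP\big(|Z|>\tfrac\chi2\big).
\]
If $\mu\le T-T^{0.1}$, then on average only $o(j)$ small entries have $|y_i|\ge T-O(1)$, so $\E Y\sim j\chi/2$. If $\mu\ge T+T^{0.1}$, the small entries force $\vartheta\ge T+T^{0.1}-O(1)$ with probability $1-o(1)$, so $\E Y=o(j)$. Finally, $\mathsf M$ is strongly convex with a minimizer $\chi_0>0$, and integration by parts gives $\mathsf M-\mathsf D=\chi\mathsf M'/2$.

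\paragraph{The parameters.}
Put $\chi_1=\chi_0+\sqrt\omega$ and $G(\mu)=p\,m_1(\mu,\chi_1)$. Let $\bar x=x/\sigma_1$ and $K(\mu)=\E\ip{\bar x}{\eta(\mu\bar x+h;\chi_1)}$. Since $\nabla\|\eta\|^2=2\eta$, we have $G'=2\mu(\|\bar x\|^2-K')$. The function $K$ is a Gaussian average of an $\|\bar x\|$-Lipschitz function, so $|K'|\le\|\bar x\|^2$ and $|K''|\le\|\bar x\|^3$. Thus $G$ is nondecreasing, and $|G''|\le p^{1.6}$ for $\mu\le2T$ and large $p$.

The function $G$ rises by $(\chi_1+o(1))jT$ across $[T-T^{0.1},T+T^{0.1}]$. By the mean value theorem, $G'\gtrsim jT^{0.9}$ at some point in the upper half of this rise. The bound on $G''$ preserves this estimate on the next interval of length $1/j$, over which $G$ increases by more than one. So there is $\mu_0\sim T$ for which
\[
n:=G(\mu_0)\ \text{is an integer},\qquad G'(\mu_0)\gtrsim jT^{0.9},\qquad n-G(1)\asymp jT.
\]
Take this $n$ as the sample size. Then $\delta=\mathsf M(\chi_0)+O(\omega)$, while $\epsilon\to\frac12<\mathsf M(\chi_0)$. Define $\sigma_z$ and $\gamma$ by \eqref{sel} at $(\ell,\mu,\chi)=(1,1,\chi_1)$. This gives $\sigma^*=\sigma_1$, $\sigma_z^2/\sigma_1^2\asymp\omega$, and $\delta\zeta=\chi_1\mathsf M'(\chi_1)/2+O(\omega)\asymp\sqrt\omega$. All five assumptions hold with fixed $\kappa_i$.

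We are in scenario (ii), with $\sigma_0=\sigma_1/\mu_0$ and $\delta-b_0=\mu_0G'(\mu_0)/(2p)\gtrsim\omega T^{0.9}$. Hence $\bar D_M^2\sigma_z^2\lesssim\sigma_1^2T^{-0.9}$. For any fixed $C_1,\dots,C_5$, the quantities $D$, $\gamma/\sigma_z$ and $A_3$ are of order one. Take $Q=\bar D_M$ and $t=\alpha^*(A_3\wedge\frac12)\asymp\sigma_1$. Then
\[
t^4A_1\gtrsim\frac{\omega^2}{\sigma_1^{-2}T^{-2.7}+T^{-1.6}}\asymp\omega^2\sqrt T,\qquad t^2A_2\gtrsim\omega.
\]
The uncorrected statement would therefore give
\begin{equation}\label{false}
\PP\big(\|\hat x-x\|<\tfrac12\sqrt p\,\alpha^*\big)\le C_1\exp\big(-c\,p\,\omega^2\sqrt T\big).
\end{equation}

\paragraph{A lower bound.}
Keep $n,\gamma,\sigma_z$, set $\mu=5$, and regard $(\ell,\chi)$ as unknown. Equations \eqref{sel} become
\[
\tfrac12(\ell^2-1)\chi^2+O\big(|\chi-\chi_0|^2+\omega\big)=0,\qquad \mathsf D(\chi)-\mathsf D(\chi_0)+O(\sqrt\omega)=0,
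\]
with continuous left sides. Since $\mathsf D'(\chi_0)<0$, the Poincar\'e--Miranda theorem gives a solution in the rectangle $|\ell-1|\le C^3\omega$, $|\chi-\chi_0|\le C\sqrt\omega$, for a large constant $C$. Theorem~\ref{master} applies to this model $\ell$, with exponent of order $p\omega^2\gg\log p$. Its estimator $\hat b$ therefore has error at most $(\frac25+o(1))\sqrt p\,\alpha^*$, with probability tending to one.

Now $S_\ell\hat b$ is the SLOPE estimator for the signal $x$ and the design $AS_\ell^{-1}$. Under that design, the event in \eqref{false} has probability at least $\frac12$. The likelihood ratio of $AS_\ell^{-1}$ with respect to $A$ has second moment $\big(1-(\ell^{-2}-1)^2\big)^{-n/2}=e^{O(p\omega^2)}$. By the Cauchy--Schwarz inequality, the left side of \eqref{false} is at least $\frac14e^{-O(p\omega^2)}$. This contradicts \eqref{false} for large $p$. \qed

\subsection{Reference materials}\label{facts}

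\paragraph{(F1) Proximal maps \cite[Section 31]{rock}.}
For any norm, $b=\eta(u;\vartheta)$ if and only if $(u-b)/\vartheta$ is a subgradient of the norm at $b$. The vector $u-b$ is the projection of $u$ onto the dual ball of radius $\vartheta$. Consequently $\eta$ is odd, $\eta(ru;r\vartheta)=r\eta(u;\vartheta)$ for $r>0$, $\nabla\|\eta\|^2=2\eta$, and
\[
\|\eta(u;\vartheta)-\eta(v;\vartheta)\|^2\le\ip{\eta(u;\vartheta)-\eta(v;\vartheta)}{u-v}\le\|u-v\|^2.
\]
For SLOPE, Chebyshev's sum inequality and the Cauchy--Schwarz inequality give $\kappa_7\|v\|_1\le\|v\|_\lambda\le\sqrt p\,\|v\|$. So the dual ball of radius $\vartheta$ contains the cube $[-\kappa_7\vartheta,\kappa_7\vartheta]^p$ and has Euclidean radius at most $\vartheta\sqrt p$.

\paragraph{(F2) Convergence of minimizers.}
Suppose that finite convex functions on $\R^p$ converge pointwise to a finite function that tends to infinity at infinity. Then their minimizers are eventually bounded, and every limit point of them minimizes the limit. Indeed, the convergence is locally uniform \cite[Theorem 10.8]{rock}, and convexity keeps the minimizers inside a large sphere.

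\paragraph{(F3) Concentration \cite[Theorems 3.1.1 and 5.2.2]{versh}.}
Let $V$ be a vector-valued $\Lambda$-Lipschitz function of a vector with i.i.d.\ $\N(0,1/n)$ entries. For all $\tau>0$,
\[
\PP\Big(\big|\|V\|-\sqrt{\E\|V\|^2}\big|>\tau\Big)\le Ce^{-cn\tau^2/\Lambda^2},\qquad
\PP\Big(\big|\|z\|/\sqrt n-\sigma_z\big|>\tau\Big)\le2e^{-cn\tau^2/\sigma_z^2}.
\]
The first bound is usually centered at $\E\|V\|$. The two centers differ by at most the standard deviation of $\|V\|$, which is $O(\Lambda/\sqrt n)$.

\end{document}
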